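# Auditing Halfspace Sub-populations for Multi-Differential Fairness in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A classifier that scores defendants or borrowers can look acceptable on average and still treat a small group of people much worse because of their race or gender. The members of that group usually have to prove this themselves, from nothing more than a record of past decisions. Gitiaux and Rangwala [9] formalize their task as the search for a violation of *multi-differential fairness*. A violation is a sub-population of mass at least $\alpha$ in which the protected attribute multiplies the probability of an outcome by at least $e^\delta$.

That paper, like [16], reduces the search to agnostic learning. For halfspaces, the groups defined by thresholding a linear score of $n$ features, it concludes that the reduction runs into a computational barrier. To our knowledge, without assumptions on the features, no method running in time $2^{o(n)}$ was known. This was so even for Boolean features, small integer weights, a group containing a third of the population and a disparity by a factor of two.

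This paper shows that exponential time is not needed. For **every** feature distribution and **every** classifier, a halfspace violation of severity $\delta$ can be certified, up to a loss $\varepsilon$ in severity, in time
$$\exp\big(\tilde O(n^{6/7}/\varepsilon^2)\big).$$
The $\tilde O$ hides powers of $\delta+\log(n/(\alpha\varepsilon\rho))$, where $\rho$ is the resolution at which the boundary of the group is specified. Groups of any inverse-polynomial size are therefore covered, and so are all halfspaces with polynomially bounded integer weights on Boolean features. The same method agnostically learns these halfspaces in subexponential time under arbitrary distributions.

The auditor has three components, shown in Figure 1. The first splits the data into pieces within which inner products between individuals are rarely large. On a piece, a halfspace is well approximated by a polynomial of sublinear degree unless many individuals crowd its boundary. The second component exploits the crowding: it makes Stein's identity fail by a large amount, and the failure points along the unknown normal vector. A guess that is only weakly correlated with that vector suffices to measure the failure, and so to halve our distance to the vector. The third component is a linear program over the resulting piecewise polynomials.

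```
records --> Partition --> Halving (repeated) --> Linear program --> certificate
             pieces       approximate normals
```
Figure 1: Architecture

**Related Work** Three lines of work are closest. The first concerns hardness. Weak agnostic learning with a halfspace as output is NP-hard [8], and learning with arbitrary outputs takes superpolynomial time under average-case or lattice assumptions [5, 22]. Auditing over halfspaces has cryptographic lower bounds even for Gaussian features [11, 12]. These results do not exclude a subexponential algorithm with unrestricted output.

The second concerns algorithms. Polynomial regression learns halfspaces agnostically under Gaussian, uniform or log-concave features [13]. For arbitrary features, the kernel method of [20] takes time $\exp(\tilde O(1/\rho))$. This is already exponential for majority votes, which have $\rho\approx1/n$. Indeed, a fixed feature space that approximates all majorities pointwise needs nearly exponential dimension [17].

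Subexponential distribution-free algorithms are known for agnostically learning conjunctions [4, 6], for reliably learning majorities [14], and for noise-free intersections or functions of halfspaces [1, 19]. The last three require labels that are error-free on at least one side of a boundary. In an audit, this corresponds to an infinite disparity. We treat finite disparities.

The third supplies techniques.

- Stein's identity is used to find non-Gaussian directions in [3], in a model whose other directions are Gaussian.
- Paying a subexponential price for a weakly correlated guess, or for conditioning, appears in [1, 2, 18].
- Ellipsoid volume is used to clean arbitrary data in [7].
- The removal of noise in Algorithm 2 is deconvolution in the sense of [21].

The new step is to show that these tools recover the normal vector of a crowded boundary on the pieces of an arbitrary distribution.

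**Contributions**

- We give a subexponential, distribution-free auditor for halfspace sub-populations. Its exponent is polylogarithmic in $1/\alpha$ (Theorem 3.1).
- We obtain a subexponential, distribution-free agnostic learner for halfspaces (Corollary 3.3).
- We show that severity matters. Statistical query auditors need time $2^{\Omega(n)}$ at severity $n^{-1/2}$, and $2^{\Omega(\sqrt n)}$ however large the severity (Proposition 4.1). We do not close the gap between the exponents $1/2$ and $6/7$.

## 2 Multi-Differential Fairness over Halfspaces

### 2.1 Preliminary

**Notations** A record is a triple $(x,A,Y)$. The features $x$ lie in the Euclidean unit ball $\mathfrak X\subset\mathbb R^n$, with $n\ge2$. The protected attribute is $A$ and the classifier's outcome is $Y$. The auditor receives independent records and cannot query the classifier.

Fix an attribute value $a$ and an outcome $y$. For $h:\mathfrak X\to[0,1]$, put
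$$P(h)=E\big[h(x)\,1\{A=a,\,Y=y\}\big],\qquad Q(h)=E\big[h(x)\,1\{A\ne a,\,Y=y\}\big].$$
Sets are identified with their indicators. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. As usual, we ignore the polynomial overhead of finite-precision arithmetic.

**Assumptions** As in [9, Section 3.1], the records have been rebalanced.

**Assumption 1.** *$\Pr[A=a\mid x]=1/2$ for all $x$.*

Then $P(S)/Q(S)=\Pr[Y=y\mid A=a,S]/\Pr[Y=y\mid A\neq a,S]$, which is the ratio that multi-differential fairness bounds. The assumption serves only for this interpretation. The proofs hold for arbitrary $P$ and $Q$.

### 2.2 Violations and Certificates

For $|w|\le1$, $|b|\le2$ and $\rho>0$, write
$$S=\{x: w\cdot x\ge b\},\qquad S^+=\{x:w\cdot x>b-\rho\}.$$

**Definition 2.1.** *(Violation) The pair $(w,b)$ is an $(\alpha,\delta,\rho)$-violation if $P(S)\ge\alpha$ and $P(S)\ge e^\delta Q(S^+)$.*

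**Resolution** The data need not avoid the boundary. Individuals within $\rho$ of it are simply counted against the claim. For features in $\{\pm1\}^n$, rescaled by $1/\sqrt n$, and integer weights bounded by $M$, we can take $\rho=1/(nM)$. Then $S^+=S$ on the data.

**Definition 2.2.** *(Certificate) A function $h:\mathfrak X\to[0,1]$ is an $(\alpha,\delta)$-certificate if $P(h)\ge\alpha$ and $P(h)\ge e^\delta Q(h)$.*

A certificate is a sub-population that contains $x$ with probability $h(x)$. It need not be a halfspace. A classifier that is individually $\delta_0$-differentially fair has $P\le e^{\delta_0}Q$, so any certificate with $\delta>\delta_0$ disproves that property.

## 3 Fairness Diagnostics

The main result is the following. All proofs are in the Appendix.

**Theorem 3.1.** *Let $\alpha,\varepsilon,\rho\in(0,1/2]$ and $\delta\ge0$. There is an auditor with running time and sample size*
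$$\exp\left(O\left(\frac{n^{6/7}}{\varepsilon^2}\Big(\delta+\log\frac n{\alpha\varepsilon\rho}\Big)^7\right)\right)$$
*such that, for every distribution of records, the following hold with probability at least $0.9$.*

1. *If an $(\alpha,\delta,\rho)$-violation exists, the auditor returns a function $h$.*
2. *Any function that it returns is a $((1-\varepsilon)\alpha,\ \delta-\varepsilon)$-certificate.*

Running the auditor over a grid of values of $\delta$ gives a certificate nearly as severe as the worst halfspace violation in the range searched.

### 3.1 Reduction to Linear Programming

The first step is to reduce the audit to building a small linear space, adapted to the data, that approximates halfspaces with *relative* error. Let $\ell\ge C\log(n/(\varepsilon\rho))$ be an integer, where $C$ is a large absolute constant. Put
$$\zeta=e^{-\ell},\qquad B=n^{6/7}\ell^7/\varepsilon^2 .$$

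**Theorem 3.2.** *Given a distribution $\mu$ on $N$ points of $\mathfrak X$, one can construct in time $\mathrm{poly}(N)e^{O(B)}$ a space $\mathcal V$ spanned by $e^{O(B)}$ functions, with the following property. For each fixed $(w,b)$, with probability at least $0.99$, some $h\in\mathcal V$ takes values in $[0,1]$ on the support of $\mu$ and satisfies*
$$E_\mu[(1-h)1_S]\le4\zeta,\qquad E_\mu[h\,1_{\mathfrak X\setminus S^+}]\le3\varepsilon\mu(S)+6\zeta. \tag{1}$$

The conditions of Definition 2.2 are linear in $h$, so a certificate can be found in $\mathcal V$ by linear programming. The same is true of a good classifier.

**Corollary 3.3.** *For any distribution of $(x,o)\in\mathfrak X\times\{\pm1\}$, one can find in time $\exp\big(O(n^{6/7}\varepsilon^{-2}\log^7(n/(\varepsilon\rho)))\big)$, with probability at least $0.9$, a classifier with error at most*
$$\inf_{w,b}\big(\Pr[o=1,\ x\notin S]+\Pr[o=-1,\ x\in S^+]\big)+\varepsilon .$$
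*In particular, halfspaces on $\{\pm1\}^n$ with polynomially bounded integer weights are agnostically learnable under every distribution in time $\exp(\tilde O(n^{6/7}/\varepsilon^2))$.*

If $n^{1/7}<\ell^4$, then $B\ge n\ell^3$. In that case Theorem 3.2 holds for the span of the halfspaces whose parameters lie in a $\rho/8$-net. **From now on we assume $n^{1/7}\ge\ell^4$**, and set
$$r=\rho/4,\quad K=n^{1/7},\quad s_0=\lceil\sqrt{10\ell Kn}\,\rceil,\quad D=n^{3/7},\quad k=\lceil n^{6/7}\rceil,$$
$$\lambda=\ell^3n^{1/14}/\varepsilon,\qquad \tau=n^{-5/7},\qquad t=\tau/\lambda^2 .$$
Note that $\tau s_0\le1$, and that $1/t+k\ell=O(B/\ell)$.

### 3.2 Irregular Data

Let $G$ be a set of positive $\mu$-mass, with conditional mean $x_G$ and covariance $C_G$. Its *frame* is the pair $(x_G,\Sigma)$, where $\Sigma=(1+1/n)(C_G+r^2I)$. Thus $r^2I\preceq\Sigma\preceq4I$. In a frame we use the notation
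$$u=\Sigma^{-1/2}(x-x_G),\qquad J=r^2\Sigma^{-1},\qquad \Gamma=I-J,\qquad \phi(u)=uu^\top-\Gamma .$$
A point is *inside* the frame if $|u|^2+\operatorname{tr}J\le n$. We have $0\preceq\Gamma\preceq I$, and $\|\phi(u)\|\le2n$ for points inside.

**Definition 3.1.** *(Regularity) A distribution $\mu$ supported inside a frame is regular if:*

*(R1) for every support point $u'$, every integer $s\ge s_0$ and each sign, $\mu(\pm u\cdot u'\ge s)\le e^{-s^2/(Kn)}$;*

*(R2) every set $G$ with $\mu(G)\ge\zeta^2$ satisfies $\|E[\phi\mid G]\|\le D$.*

A failure of either condition exposes a subset with a much smaller frame. Algorithm 1 follows such subsets until it finds no more. We write $\mu_R$ for $\mu$ conditioned on $R$.

**Algorithm 1** Partition

While the unassigned points have mass greater than $\zeta$:

1. Let $R$ and $G$ both be the set of unassigned points.
2. Pass to the frame of $G$, and delete from $R$ the points that are not inside it.
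3. If a set in (R1) is too heavy under $\mu_R$, call it $G$ and return to step 2.
4. Repeat the following $e^{O(k\ell)}$ times. Draw $u_1,\dots,u_k\sim\mu_R$ and compute
$$\hat q(u)=\frac1k\sum_{i=1}^k\min\{(u\cdot u_i)^2,s_0^2\}-u^\top\Gamma u.$$
If a superlevel set $G\subseteq R$ of $\hat q$ has $\mu_R(G)\ge\zeta^3$ and $\|E[\phi\mid G]\|\ge D/8$, return to step 2.
5. Output $R$, with its frame, as a piece.

**Lemma 3.4.** *Algorithm 1 runs in time $\mathrm{poly}(N)e^{O(k\ell)}$. It outputs $e^{O(k\ell)}$ pieces, which cover mass at least $1-\zeta$. Each piece is defined by $O(n\ell)$ frames and the exclusion of earlier pieces. With probability at least $0.999$, $\mu_R$ is regular for every piece $R$.*

### 3.3 Crowded Boundaries

Fix a regular distribution $\mu$. In its frame, $w\cdot x$ equals $\omega\cdot u$ plus a constant, where
$$\omega=\Sigma^{1/2}w\in\Omega:=\{\Sigma^{1/2}v:|v|\le1\}.$$

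**Definition 3.2.** *(Smoothness) Let $\Pi(b)=\mu(w\cdot x\ge b)+\zeta$. The vector $w$ is $\sigma$-smooth if $\Pi(b-8\ell\sigma/\lambda)\le(1+\varepsilon)\Pi(b)$ for every real $b$.*

Suppose that we know $\omega$ to within $\sigma$. If $w$ is $\sigma$-smooth, its halfspaces can be replaced by smooth steps. We use the step
$$F_0(z)=\frac{\int_{-\infty}^z\kappa}{\int_{-\infty}^\infty\kappa},\qquad \kappa(z)=\left(\frac{\sin(z/2\ell)}{z/2\ell}\right)^{2\ell}.$$
If $w$ is not $\sigma$-smooth, Algorithm 2 improves our estimate of $\omega$.

**Algorithm 2** Halving

Input: a regular $\mu$, a point $m\in\Omega$ and a radius $\sigma$.

1. Draw a uniform integer $j$ with $|j|\le\zeta^{-2}$, and put $F(z)=F_0(\lambda z-j)$. Draw $\hat f$ and $\hat c$ uniformly from the powers of $1+\zeta$ in $[\zeta^3,\zeta^{-2}]$.
2. Draw $\theta\sim N(0,tI)$. Let $\bar u$ be the mean of $k$ independent draws from $\mu$.
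3. Compute $v=E_\mu[H(u)u]$, where
$$H(u)=\sum_{i\ge0}\frac{(-t|u|^2/2)^i}{i!}\,F^{(2i)}\big((m/\sigma+\theta)\cdot u\big).$$
4. Return the Euclidean projection onto $\Omega$ of $\;m+\sigma\big(\Gamma\theta+(\hat f\bar u-v)/\hat c\big)$.

**Lemma 3.5.** *Suppose that $|\omega-m|\le\sigma$, that $\sigma\ge20r$, and that $w$ is not $\sigma$-smooth. With probability at least $e^{-O(B/\ell)}$, Algorithm 2 returns $m'$ with $|\omega-m'|\le\sigma/2$.*

### 3.4 The Auditor

**Architecture** To construct $\mathcal V$, first run Algorithm 1. On each piece, start from $(m,\sigma)=(0,2)$. While $\sigma\ge20r$, replace $m$ by the output of Algorithm 2 and halve $\sigma$. Repeat this chain $e^{O(B)}$ times, and record every pair $(m,\sigma)$ that occurs. The space $\mathcal V$ is spanned by the functions
$$1\{x\in R\}\cdot1\{i\sigma\le m\cdot u<(i+1)\sigma\}\cdot(\text{a monomial in $u$ of degree at most }d). \tag{2}$$
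Here $R$ is a piece, $(m,\sigma)$ is a pair recorded for it, $i$ is an integer, and $d=\lceil2e^2\lambda\sqrt n\,\rceil$. Pieces extend to all of $\mathfrak X$ through the frames that define them.

**Certification** Put $\varepsilon'=\varepsilon/20$, and let $\hat P,\hat Q$ be the empirical versions of $P,Q$. Construct $\mathcal V$ with accuracy $\varepsilon'$ for $\mu\propto\hat P+e^\delta\hat Q$. Search for $h\in\mathcal V$ such that
$$0\le h\le1\text{ on the support of }\mu,\qquad \hat P(h)\ge(1-\varepsilon')\alpha,\qquad e^\delta\hat Q(h)\le(1+9\varepsilon')\hat P(h). \tag{3}$$
If there is a solution, return it, clipped to $[0,1]$.

## 4 Hard Instances

A statistical query auditor [15] sees the data through $q$ expectations of $[-1,1]$-valued functions, each reported with error at most $\eta$. The next bounds follow from the classical parity argument [15] and the correlation between parity and majority, used in [13].

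**Proposition 4.1.** *Let $\rho=1/n$. A statistical query auditor with the guarantees of Theorem 3.1 needs:*

1. *$q/\eta^2\ge2^{\Omega(n)}$ when $\alpha=1/8$, $\delta=n^{-1/2}$ and $\varepsilon=\delta/2$;*
2. *$q/\eta^2\ge2^{\Omega(\sqrt n)}$ when $\alpha=n^{-1/4}/4$, $\varepsilon=1/2$ and $\delta\ge1$ is arbitrary.*

**Severity versus Size** The reduction of [9] merges size and severity into one additive advantage, of order $\alpha\delta$ for bounded $\delta$. A large group with severity $n^{-1/2}$ and a group of mass $n^{-1/2}$ with severity $1$ have advantages of the same order. The first is exponentially hard for statistical queries, while Theorem 3.1 certifies the second in subexponential time. This is why the relative error in (1) is needed.

## 5 Appendix

### 5.1 Analysis of Algorithm 1

**Frames** In the frame of $G$, the mean of $|u|^2+\operatorname{tr}J$ over $G$ is $n^2/(n+1)$. By Markov's inequality, at least a fraction $1/(n+1)$ of $G$ is inside its own frame.

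Suppose that $G$ lies inside the current frame, with matrix $\Sigma$. Let $\Sigma'$ be the matrix of its own frame. In the current coordinates, put $\bar u_G=E[u\mid G]$ and $M=E[uu^\top\mid G]+J$. Then $\operatorname{tr}M\le n$ and $M-I=E[\phi\mid G]$. The *drop* $\ln\det\Sigma-\ln\det\Sigma'$ is at least
$$-\ln\det(M-\bar u_G\bar u_G^\top)-1.$$
Since $\ln\det X\le\operatorname{tr}X-n$, we get
$$\text{drop}\ge|\bar u_G|^2-1. \tag{4}$$
Next, $z-1-\ln z\ge\frac14\min\{(z-1)^2,|z-1|\}$ for $z>0$. Summing over the eigenvalues of $M$ gives $-\ln\det M\ge\|M-I\|/4$ whenever $\|M-I\|\ge1$. In that case,
$$\text{drop}\ge\|E[\phi\mid G]\|/4-1. \tag{5}$$

**Mass of a piece** Consider a return from step 3 at level $s$. Since $|u'|\le\sqrt n$, we have $|\bar u_G|\ge s/\sqrt n$. By (4), the drop is at least $s^2/(2n)$. Meanwhile $\ln\mu(R)$ decreases by at most
$$s^2/(Kn)+\ln(n+1)\le2s^2/(Kn).$$
After a return from step 4, the drop is at least $D/64$ by (5), and $\ln\mu(R)$ decreases by at most $4\ell$.

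Since $D/K\ge64\ell$, in both cases the drop is at least $1$ and the decrease of $\ln\mu(R)$ is at most $4/K$ times the drop. The drops sum to at most $n\ln(4/r^2)\le n\ell$. Hence each piece uses $O(n\ell)$ frames and has mass at least $\zeta e^{-4n\ell/K}/(n+1)$. This bounds the number of pieces and the running time.

**Regularity** Step 3 enforces (R1). Suppose that (R1) holds for $\mu_R$ but (R2) fails for a set $G_0$. Put
$$\Delta=E[\phi\mid G_0],\qquad \beta=\|\Delta\|>D,\qquad q(u)=\langle\phi(u),\Delta\rangle.$$
The mean of $q$ over $G_0$ is $\beta^2$, and $|q|\le2n\beta$. Therefore
$$\mu_R(q\ge3\beta^2/4)\ge\zeta^2/(8n). \tag{6}$$
For a constant $q_0$, we also have $q(u)=E_{u'}[(u\cdot u')^2\mid u'\in G_0]-u^\top\Gamma u+q_0$.

With probability at least $\zeta^{2k}$, all the points $u_i$ of a trial in step 4 fall in $G_0$. Condition on this event. By (R1), truncation at $s_0^2$ changes the expectation above by at most $2n^2\zeta^{10}/\zeta^2\le1$.

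Call $u$ *bad* if $|\hat q(u)+q_0-q(u)|>D^2/4$. By Hoeffding's inequality, each $u$ is bad with probability at most
$$2\exp\big(-kD^4/(32s_0^4)\big)=2\exp\big(-\Omega(n^{2/7}/\ell^2)\big)\le\zeta^5.$$
So, with probability at least $1/2$, the bad points have mass at most $\zeta^4$.

In that case let $G=\{\hat q+q_0\ge\beta^2/2\}$. By (6), $\mu_R(G)\ge\zeta^2/(8n)-\zeta^4\ge\zeta^3$. At most a fraction $\zeta$ of $G$ is bad, and the remaining points have $q\ge\beta^2/4$. Thus
$$E[q\mid G]\ge(1-\zeta)\beta^2/4-2n\beta\zeta\ge\beta^2/8,$$
which gives $\|E[\phi\mid G]\|\ge D/8$.

Each trial therefore finds a set with probability at least $\zeta^{2k}/2$. With $e^{O(k\ell)}$ trials, a union bound over all executions of step 4 proves Lemma 3.4. ∎

We record one consequence of (R2). A function $\psi$ with values in $[0,1]$ is the average of the indicators of its superlevel sets. A superlevel set of mass below $\zeta^2$ contributes at most $2n\zeta^2$ to $\|E[\psi\phi]\|$. Hence, for a regular distribution,
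$$\|E[\psi\,\phi]\|\le D\,(E\psi+\zeta). \tag{7}$$

### 5.2 Analysis of Algorithm 2

**The smooth step** Write $\sin z/z=\frac12\int_{-1}^1e^{isz}\,ds$. Differentiating and integrating by parts shows that this function and all its derivatives are bounded by $\min\{1,2/|z|\}$. By the Leibniz rule,
$$|\kappa^{(i)}(z)|\le\min\{1,4\ell/|z|\}^{2\ell}\qquad\text{for all } i\ge0.$$
Also $\kappa\ge1/2$ on $[-1,1]$, and $1\le\int\kappa\le2\pi\ell$. It follows that
$$|F_0^{(i)}(z)|\le\begin{cases}1&\text{for all }z,\\ \zeta&\text{if }|z|\ge8\ell,\end{cases}\quad(i\ge1),\qquad |F_0(z)-1\{z\ge0\}|\le\zeta\ \text{ if }|z|\ge8\ell. \tag{8}$$
On $[0,1]$ we have $F_0\ge1/2$ and $F_0'\ge1/(4\pi\ell)$.

**Locating the crowd** Put $z=\omega\cdot u/\sigma$, $\omega'=(\omega-m)/\sigma$ and $W=8\ell/\lambda$. Thus $|\omega'|\le1$. In these units, write $\Pi(b)=\mu(z\ge b)+\zeta$.

By hypothesis, $\Pi(b-W)>(1+\varepsilon)\Pi(b)$ for some $b$. Among $b,b-W,b-2W,\dots$, choose the smallest value with this property, and call it $b$ again. It exists because $\Pi$ is constant far to the left. Then $p:=\Pi(b-3W)\le4\Pi(b-W)$, so
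$$\mu(b-W\le z<b)\ge\varepsilon p/8,\qquad p\ge\zeta.$$
Some interval $[j/\lambda,(j+1)/\lambda)$ that meets $[b-W,b)$ therefore has mass at least $\varepsilon p/(72\ell)$. Since $|z|\le2\sqrt n/\sigma$, this $j$ lies in the range of step 1. For this $j$, let $f=E[F(z)]$ and $c=E[F'(z)]$.

Define $\nu(z)=1$ for $z\ge b-3W$, and $\nu(z)=\zeta$ otherwise. Then $E\nu\le p$. Since $j/\lambda\ge b-2W$, (8) gives $F\le\nu$ and $|F^{(i)}|\le\lambda^i\nu$ for all $i\ge1$. Consequently
$$\zeta^2\le f\le p,\qquad \frac{\ell n^{1/14}p}{1000}=\frac{\lambda\varepsilon p}{1000\,\ell^2}\le c\le\lambda p. \tag{9}$$
With probability $e^{-O(\ell)}$, step 1 draws this $j$, together with values $\hat f,\hat c$ within a factor $1+\zeta$ of $f,c$. We assume that it does.

**An ideal experiment** Suppose for now that step 2 uses $\theta=\omega'+\sqrt t\,g$ with $g\sim N(0,I)$, and draws its $k$ points from the distribution $F(z)\mu/f$. Put $u_F=E[F(z)u]$. Then
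$$E|f\bar u-u_F|^2\le p^2n/k\le n^{1/7}p^2. \tag{10}$$

The argument of $F^{(2i)}$ in $H(u)$ is $z+\sqrt t\,g\cdot u$. Expanding in a Taylor series at $z$ and collecting derivatives of equal order gives
$$H(u)=\sum_{i\ge0}\frac{F^{(i)}(z)}{i!}\,t^{i/2}\,G_i(u),\qquad G_i(u)=|u|^i\,\mathrm{He}_i(g\cdot u/|u|),$$
where $\mathrm{He}_i$ is the monic Hermite polynomial. All the series converge absolutely and in $L^2$, because $|F^{(i)}|\le\lambda^i$. We use the standard identity
$$E_g[G_i(u)G_{i'}(u')]=1\{i=i'\}\;i!\,(u\cdot u')^i. \tag{11}$$

The term $i=0$ contributes $u_F$ to $v$. The term $i=1$ contributes $E[F'(z)uu^\top](\theta-\omega')$. Write $E[F'(z)uu^\top]=c\Gamma+\Delta$, and let $V$ be the contribution of the terms $i\ge2$. This gives the central identity:
$$v=u_F+c\,\Gamma(\theta-\omega')+\sqrt t\,\Delta g+V. \tag{12}$$
We now show that the last two terms are much smaller than $c$.

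**The linear error** We have $\Delta=E[F'\phi]$. Applying (7) to $F'/\lambda$ gives $\|\Delta\|\le2\lambda Dp$. Hence
$$E|\sqrt t\,\Delta g|^2\le4\tau D^2p^2=4n^{1/7}p^2. \tag{13}$$

**The higher-order error** Let $u,u'$ be independent draws from $\mu$, with corresponding values $z,z'$, and put $\xi=u\cdot u'$. By (11),
$$E|V|^2=\sum_{i\ge2}\frac{t^i}{i!}E\big[F^{(i)}(z)F^{(i)}(z')\,\xi^{i+1}\big]\le\tau^2E\big[\nu(z)\nu(z')\,|\xi|^3e^{\tau|\xi|}\big].$$
Since $\tau s_0\le1$, the pairs with $|\xi|<s_0$ contribute at most
$$3\tau^2s_0\,E[\nu(z)\nu(z')\xi^2]=3\tau^2s_0\,\|E[\nu\,uu^\top]\|^2 .$$
By (7), $\|E[\nu\,uu^\top]\|\le(\sqrt n+2D)p\le3\sqrt n\,p$. This part is thus at most $27\tau^2s_0np^2=O(\sqrt\ell\,n^{1/7}p^2)$.

For integers $s\ge s_0$, we have $s^2/(Kn)\ge10\ell s/s_0$ and $\tau(s+1)\le2s/s_0$. Also $|\xi|\le n$. By (R1), the remaining pairs contribute at most
$$\sum_{s=s_0}^n2n^3e^{\tau(s+1)-s^2/(Kn)}\le2n^4e^{2-10\ell}\le\zeta^2\le p^2.$$
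Therefore
$$E|V|^2=O(\sqrt\ell\,n^{1/7}p^2). \tag{14}$$

**Recovering the normal vector** Rearranging (12),
$$\Gamma\theta+\frac{f\bar u-v}{c}-\Gamma\omega'=\frac{(f\bar u-u_F)-\sqrt t\,\Delta g-V}{c}.$$
By (9), (10), (13) and (14), the right side has mean square $O(\ell^{-3/2})$. Its norm is thus at most $1/4$ with probability at least $3/4$. We also have $|\theta|\le1+2\sqrt n$ with probability at least $3/4$.

When both events hold, $|f\bar u|/c$ and $|v|/c$ are $O(\sqrt n)$. Replacing $f,c$ by $\hat f,\hat c$ then adds an error $O(\zeta\sqrt n)\le1/10$.

Finally, since $\omega,m\in\Omega$ and $\Sigma\succeq r^2I$,
$$|\omega'-\Gamma\omega'|=r^2|\Sigma^{-1}(\omega-m)|/\sigma\le2r/\sigma\le1/10.$$
The three errors sum to less than $1/2$. Projection onto the convex set $\Omega$ does not increase the distance to $\omega$. So the ideal experiment succeeds with probability at least $1/2$.

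**Change of measure** Let $L$ be the likelihood ratio of the ideal draws with respect to the actual draws of step 2. Under the actual law,
$$E L^2\le e^{|\omega'|^2/t}f^{-k}\le e^{1/t}\zeta^{-2k}.$$
By Cauchy–Schwarz, the actual success probability is at least $\frac14e^{-1/t}\zeta^{2k}=e^{-O(B/\ell)}$. This proves Lemma 3.5. ∎

### 5.3 Proof of Theorem 3.2

In (2), each pair $(m,\sigma)$ has $O(\sqrt n/r)$ relevant values of $i$, and there are at most $(n+1)^d=e^{O(B)}$ monomials. Together with Lemma 3.4, this gives the bounds on size and time.

Fix $(w,b)$ and a regular piece $R$. Call a pair $(m,\sigma)$ *good* if $|\omega-m|\le\sigma$ and, in addition, either $w$ is $\sigma$-smooth or $\sigma<20r$.

The initial pair satisfies $|\omega|\le2$, and a chain has at most $\ell$ steps. By Lemma 3.5, each chain reaches a good pair with probability at least $e^{-O(B)}$. With $e^{O(B)}$ chains, all pieces have a good pair with probability at least $0.999$.

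Take a good pair. Put $W=8\ell\sigma/\lambda$ and
$$\Psi(x)=F_0\big(\lambda(w\cdot x-b+W)/\sigma\big).$$
By (8), $\Psi\ge1-\zeta$ on $S$, and $\Psi\le\zeta$ where $w\cdot x\le b-2W$.

On the cell $\{i\sigma\le m\cdot u<(i+1)\sigma\}$ of $R$, we have $|\omega\cdot u-i\sigma|\le2\sigma\sqrt n$. The argument of $F_0$ thus stays within $2\lambda\sqrt n$ of a constant. By (8), the Taylor polynomial $T$ of degree $d-1$ at that constant approximates $\Psi$ on the cell with error at most
$$(2\lambda\sqrt n)^d/d!\le e^{-d}\le\zeta.$$
Define $h=(T+\zeta)/(1+2\zeta)$ on each cell, and $h=0$ outside the pieces. Then $h\in\mathcal V$ and $0\le h\le1$. On the pieces, $|h-\Psi|\le2\zeta$.

On $S\cap R$ we have $1-h\le3\zeta$. The unassigned points have mass at most $\zeta$, so the first inequality of (1) follows.

On $R\setminus S^+$ we have $h\le3\zeta+1\{b-2W<w\cdot x\le b-\rho\}$. If $\sigma<20r$, then $2W<\rho$ and the indicator vanishes. Otherwise $w$ is $\sigma$-smooth, and the indicator has $\mu_R$-mean at most
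$$\big((1+\varepsilon)^2-1\big)(\mu_R(S)+\zeta)\le3\varepsilon\mu_R(S)+3\zeta.$$
Summing over the pieces gives the second inequality of (1). ∎

### 5.4 Finite Sample Properties

We use the following theorem of Goldberg and Jerrum [10]. Suppose that the sets of a class are specified by $k_1$ real parameters, and that membership is decided with $k_2$ arithmetic operations and comparisons. Then the class has VC dimension $O(k_1k_2)$.

Consider the superlevel sets of all functions in all the spaces $\mathcal V$ that the construction can produce. They are specified by the frames, the recorded pairs, the coefficients and the level. So $k_1,k_2=e^{O(B)}$, independently of $N$. By the VC inequality, $N=e^{O(B)}$ records estimate the $P$- and $Q$-masses of all these sets, and of all halfspaces, to within $\zeta$, with probability at least $0.99$. Integrating over the level gives the same accuracy for all clipped functions.

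**Proof of Theorem 3.1.** Take $\ell$ to be a sufficiently large multiple of $\delta+\log(n/(\alpha\varepsilon\rho))$, so that $e^\delta\zeta\le\varepsilon'\alpha/100$.

Suppose that $(w,b)$ is a violation, and let $h$ be given by Theorem 3.2 with accuracy $\varepsilon'$. The measure $\hat P+e^\delta\hat Q$ has total mass at most $e^\delta$. By (1),
$$\hat P(h)\ge\hat P(S)-4e^\delta\zeta\ge(1-\varepsilon')P(S),$$
$$e^\delta\hat Q(h)\le e^\delta\hat Q(S^+)+3\varepsilon'\big(\hat P(S)+e^\delta\hat Q(S)\big)+6e^\delta\zeta\le(1+7\varepsilon')P(S).$$
Hence (3) is feasible.

Conversely, clipping a solution of (3) does not change $\hat P(h)$ or $\hat Q(h)$. By uniform convergence, the clipped function satisfies $P(h)\ge(1-2\varepsilon')\alpha$ and
$$e^\delta Q(h)\le(1+10\varepsilon')P(h)\le e^\varepsilon P(h).\qquad∎$$

**Proof of Corollary 3.3.** Construct $\mathcal V$ with accuracy $\varepsilon/20$ for the empirical distribution of $x$. Minimize the empirical mean of $|h(x)-1\{o=1\}|$ over those $h\in\mathcal V$ that take values in $[0,1]$ on the sample. This is a linear program.

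Apply (1) to a nearly optimal $(w,b)$. It shows that the value of the program exceeds the infimum in the statement by at most $\varepsilon/2$. This value is the average empirical error of the classifiers obtained by thresholding $h$ at a uniform level in $[0,1]$. Return the best of these classifiers, and apply uniform convergence. ∎

### 5.5 Proof of Proposition 4.1

Let $\xi$ be uniform on $\{\pm1\}^m$, and let $A$ be an independent uniform sign. For nonempty $T\subseteq[m]$, let $Y=s_TA\prod_{i\in T}\xi_i$, where the sign $s_T$ is chosen below. Take $a=y=1$. Then $P(h)-Q(h)=s_T\hat h(T)/2$, where $\hat h(T)$ is the Fourier coefficient of $h$ as a function of $\xi$.

*Part 1.* Take $m=n$, $x=\xi/\sqrt n$ and $|T|=2j+1$. The halfspace $S=\{\sum_{i\in T}\xi_i\ge1\}$ has $P(S)+Q(S)=1/4$ and
$$|\hat 1_S(T)|=\tbinom{2j}{j}2^{-2j-1}\ge1/(4\sqrt n).$$
For the appropriate sign $s_T$, it is a $(1/8,\,n^{-1/2},\,1/n)$-violation.

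*Part 2.* Take $m=\lfloor\sqrt n\rfloor$, and let $x$ list the products $\xi_i\xi_{i'}/\sqrt n$ for $i<i'$, padded with zeros. For even $|T|$, the set $S=\{(\sum_{i\in T}\xi_i)^2\le0\}$ is a halfspace in $x$, with $S^+=S$ on the data. The parity is constant on $S$. For the appropriate sign, $Q(S)=0$ and $P(S)\ge1/(4\sqrt m)$.

In both cases, fix the auditor's random bits and answer each query as if $Y$ were an independent uniform sign. The error of this answer under $T$ is, up to sign, the Fourier coefficient at $T$ of a function bounded by $1$. By Parseval's identity, the $q$ answers are valid for all but $q/\eta^2$ sets $T$.

A correct certificate has $P(h)-Q(h)\ge1/(64\sqrt n)$. By Parseval's identity again, the resulting output is correct for only $O(n)$ sets $T$. There are at least $2^{m-1}-1$ admissible sets. Averaging over them and over the random bits gives $q/\eta^2+O(n)\ge0.9\,(2^{m-1}-1)$. ∎
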